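# The hand-eye matrix equations over dual quaternions and Hilbert's fourteenth problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system of $n\times n$ matrix equations $A_iX=XB_i$ $(i=1,\dots,m)$, with $X$ invertible or unitary. A polynomial invariant of the system is a polynomial $f$ such that $f(A)=f(B)$ whenever the system is solvable. For real, complex and quaternion matrices, finitely many traces generate all invariants. We prove that for dual quaternion matrices the algebra of invariants is not finitely generated when $X$ is unitary and $n\ge4$, or when $X$ is invertible, $n\ge5$ and $m\ge2$. The same holds for $A_iX=ZB_i$ with $X,Z$ unitary, $n\ge4$ and $m\ge2$. It also holds for simultaneous similarity over the real or complex dual numbers when $n\ge9$ and $m\ge2$. These problems are therefore counterexamples to Hilbert's fourteenth problem. We give applications to Takiff groups and $\eta$-Hermitian matrices, and a numerical example.

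## 1. Introduction

Unit dual quaternions describe rigid motions, and they turn hand-eye calibration into equations of the form $ax=xb$ or $ax=zb$ [3, 15]. With this motivation, Xie and Wang [15] determined when the dual quaternion system

$$AX=B,\qquad XC=D \tag{1.1}$$

is solvable. They pointed to $AX=ZB$ as the reason to study further equations, and work on dual quaternion systems has continued [17]. In calibration, however, the unknowns must lie in a group. We therefore consider the matrix versions

$$A_iX=XB_i\qquad(i=1,\dots,m), \tag{1.2}$$

$$A_iX=ZB_i\qquad(i=1,\dots,m), \tag{1.3}$$

in which all matrices are $n\times n$ and the unknowns are invertible or unitary.

One of the conditions in [15] is $AD=BC$. For invertible $X$, the system (1.1) says that $(A,D)$ and $(B,C)$ lie in one orbit, and $AD=BC$ is an equality of polynomial invariants. We ask whether all conditions of this kind for (1.2) and (1.3) can be built from finitely many. This is Hilbert's fourteenth problem for these equations.

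The known cases suggest a positive answer. Without dual parts, finitely many traces of words generate the invariants of (1.2), by Procesi [10]. For one element of a semisimple Lie algebra over the dual numbers, the invariants form a polynomial ring, by Takiff [11]. For $n=1$, the unitary problem (1.2) concerns the invariants of screws under $SE(3)$. These were studied by Crook and Donelan [2], and a first fundamental theorem for any number of screws was recently given in [18]. Linshaw, Schwarz and Song [7] developed the invariant theory of reductive groups over truncated polynomial rings, and showed that invariants need not come from classical ones.

We prove that the answer is negative (Theorem 3.2). Finite generation already fails for a single $4\times4$ dual quaternion matrix under unitary similarity. It also fails for a pair of $9\times9$ dual number matrices under similarity, so Procesi's theorem has no finite analogue over the dual numbers from that size on. The smaller sizes that remain open are listed in Section 5.

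Counterexamples to Hilbert's problem were constructed by Nagata [9], Mukai [8] and Totaro [12], and recently for $\mathbb G_a^2$ in [16]. In those works the representation is chosen for the purpose, whereas here it is prescribed. We pass to a maximal torus, which over the dual numbers acts in Nagata's way. A related link between cotangent bundles of toric varieties and such examples appears in [5]. In the unitary case we then reach a configuration of eight points to which Totaro's method applies. The general linear case is harder: the roots of $GL_n$ form a unimodular system, so the associated points cannot be put in general position. For this case we prove a new result on a configuration of eighteen points (Theorem 3.1).

Section 2 contains the definitions and the reduction to a torus. Section 3 proves the main results and gives applications. Section 4 gives an unsolvable equation that passes every trace test, and Section 5 concludes.

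We write $\mathbb H$ for the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$. We put $\mathbb D=\mathbb R[\epsilon]$ and $\mathbb{DQ}=\mathbb H[\epsilon]$, where $\epsilon$ is central and $\epsilon^2=0$. The conjugate transpose of $A$ is $A^*$, and $X$ is unitary if $X^*X=I$. For $\eta\in\{\mathbf i,\mathbf j,\mathbf k\}$ we put $A^{\eta*}=-\eta A^*\eta$, and call $A$ $\eta$-Hermitian if $A=A^{\eta*}$.

## 2. Preliminary

### 2.1. Definition of the invariants

**Definition 2.1.** An *invariant* of (1.2) or (1.3) is a real polynomial $f$ in the real coordinates of $(A_1,\dots,A_m)$ such that
$$f(A_1,\dots,A_m)=f(B_1,\dots,B_m)$$
whenever the system has a solution of the prescribed kind. For (1.1) we require $f(A,D)=f(B,C)$. Over $\mathbb C[\epsilon]$ we use complex polynomials in the complex coordinates.

Let $G$ be a connected complex reductive group with Lie algebra $\mathfrak g$, and let $V$ be a representation of $G$. The group $G[\epsilon]=G\ltimes\mathfrak g$ acts on $V[\epsilon]=V\oplus V\epsilon$, with $\xi\in\mathfrak g$ acting by
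$$v_0+v_1\epsilon\longmapsto v_0+(v_1+\xi v_0)\epsilon .$$
Put $\mathcal I(G,V)=\mathbb C[V[\epsilon]]^{G[\epsilon]}$.

The real groups we use are Zariski dense in their complexifications. Hence the complexified algebra of invariants of (1.2) is $\mathcal I(G,V)$ with the following data. Complexification does not affect finite generation.

| entries | unknown $X$ | $G$ | $V$ |
|---|---|---|---|
| $\mathbb D$ or $\mathbb C[\epsilon]$ | invertible | $GL_n$ | $\mathfrak{gl}_n^{\,m}$ |
| $\mathbb{DQ}$ | invertible | $GL_{2n}$ | $\mathfrak{gl}_{2n}^{\,m}$ |
| $\mathbb{DQ}$ | unitary | $Sp_{2n}$ | $(\mathfrak{sp}_{2n}\oplus\Lambda^2\mathbb C^{2n})^m$ |

In the last row, the two summands come from the skew-Hermitian and Hermitian parts of a matrix.

For comparison, we record a direct consequence of a standard theorem.

**Proposition 2.2.** *Over $\mathbb{DQ}$, the invariants of (1.1) with $X$ invertible or unitary are finitely generated. So are those of (1.2) and (1.3) with $n=1$ and unitary unknowns.*

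*Proof.* In each case we may take $G$ to be $GL_N$, $Sp_N$ or $SO_N$, acting on a sum of copies of $\mathbb C^N$, its dual and the trivial representation. For $n=1$ the groups are $SO_3$ and $SO_4$.

The corresponding group $GL_{2N}$, $Sp_{2N}$ or $SO_{2N}$ acts on $V[\epsilon]$, where the bilinear form on $\mathbb C^N[\epsilon]$ is the dual part of the given one. The subgroup $I+\epsilon\mathfrak g$ is the unipotent radical of the parabolic subgroup stabilizing $\epsilon\mathbb C^N$. The invariants of such a radical, in any representation of the ambient reductive group, are finitely generated [6]. Taking invariants under the reductive group $G$ preserves finite generation. ∎

### 2.2. Definition of Nagata rings

Let $\chi_e$ $(e\in E)$ be finitely many linear forms on a complex vector space $\mathfrak t$. Let $\xi\in\mathfrak t$ act by
$$x_e\mapsto x_e,\qquad y_e\mapsto y_e+\chi_e(\xi)x_e .$$
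The *Nagata ring* of these forms is $\mathcal N=\mathbb C[x_e,y_e:e\in E]^{\mathfrak t}$.

It is graded by the degrees $\mu_e$ in the pairs $(x_e,y_e)$ and by the total degree $d$ in the $y_e$. Put $w_e=y_e/x_e$. The elements of degree $(\mu,d)$ are the products $x^\mu F(w)$, where $F$ is a form of degree $d$ that has degree at most $\mu_e$ in $w_e$ and is invariant under $w_e\mapsto w_e+\chi_e(\xi)$.

Suppose that the basis vectors of $\mathbb C^E$ give distinct points $p_e$ of $\mathbb P(\mathbb C^E/\chi(\mathfrak t))$, and that this space has dimension at least two. By Mukai [8] (see [12, Theorem 2.1]), $\mathcal N$ is the total coordinate ring of the blow-up at these points. Its piece of degree $(\mu,d)$ is the space of sections of
$$dH-\sum_e(d-\mu_e)E_e,$$
where $H$ is the hyperplane class and the $E_e$ are the exceptional divisors.

### 2.3. Two lemmas and a theorem

The first lemma is a slice argument of the kind used in [7, Section 3].

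**Lemma 2.3.** *Let $T\subset G$ be a maximal torus with Lie algebra $\mathfrak t$, and let $\tau\in\mathfrak t$ be regular.*

1. *The map $\mathcal I(G,\mathfrak g\oplus V)\to\mathcal I(T,V)$, $f\mapsto f(\tau,\cdot)$, is surjective.*
2. *Suppose that the $2|E|$ forms $\pm\chi_e$ are distinct weights of $V$. If $\mathcal I(G,\mathfrak g\oplus V)$ is finitely generated, then so is the Nagata ring of the $\chi_e$.*

*Proof.* (1) Let $\Delta$ be the discriminant on $\mathfrak g$. Let $\mathfrak g^\circ$ and $\mathfrak t^\circ$ be the open sets where $\Delta\neq0$. The action map
$$G\times\mathfrak t^\circ\times V\to\mathfrak g^\circ\times V$$
is a principal $N_G(T)$-bundle, so its tangent map is a principal $N_G(T)[\epsilon]$-bundle. Hence restriction gives
$$\mathcal I(G,\mathfrak g\oplus V)[\Delta^{-1}]\cong\big(\mathbb C[\mathfrak t^\circ\times\mathfrak t]\otimes\mathcal I(T,V)\big)^W .$$
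Here $W$ is the Weyl group, and $\Delta$ is evaluated on the standard part.

Let $b\in\mathcal I(T,V)$. Choose a polynomial $\rho$ on $\mathfrak t$ with $\rho(\tau)=1$ and $\rho(w\tau)=0$ for $1\ne w\in W$. Then $\sum_w w(\rho\otimes b)$ is $W$-invariant and equals $b$ at $\tau$. Multiplying by a high power of $\Delta/\Delta(\tau)$ gives a preimage of $b$.

(2) Let $x_e^\pm+y_e^\pm\epsilon$ be weight coordinates for $\pm\chi_e$. Substitute $x_e^\pm=x_e$ and $y_e^\pm=\pm y_e$, and set the remaining weight coordinates to zero. This maps $\mathcal I(T,V)$ onto a subalgebra $\mathcal N'\subset\mathcal N$, which is finitely generated by (1).

Let $f\in\mathcal N$ be homogeneous with all $\mu_e$ even. Take the component of $f(x^++x^-,\,y^+-y^-)$ of degree $\mu_e/2$ in each pair $(x_e^\pm,y_e^\pm)$. It is $T[\epsilon]$-invariant and maps to $\prod_e\binom{\mu_e}{\mu_e/2}f$. Thus $f\in\mathcal N'$.

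It follows that $\mathcal N$ is integral over $\mathcal N'$, and that its fraction field is the finite extension obtained by adjoining the $x_e$. By finiteness of integral closure, $\mathcal N$ is a finite $\mathcal N'$-module. ∎

**Lemma 2.4.** *Let $f\mapsto\bar f$ be a homomorphism from $\mathcal N$ to a field, and let $\mathcal S$ be the set of homogeneous $f$ with $\bar f\neq0$. Let $\varphi,\psi$ be rational linear functions of the degree. Assume that:*

(a) *every $f\in\mathcal S$ satisfies either $\varphi(f)>0$ or $\varphi(f)=\psi(f)=0$;*

(b) *there are $f_s\in\mathcal S$ with $\varphi(f_s)$ bounded and $\psi(f_s)\to\infty$.*

*Then $\mathcal N$ is not finitely generated.*

*Proof.* Suppose there are finitely many homogeneous generators. By (a), there is a constant $c$ such that $\psi\le c\varphi$ on those generators that lie in $\mathcal S$. Every $f\in\mathcal S$ has the same degree as some monomial in these generators. So $\psi\le c\varphi$ on all of $\mathcal S$, contradicting (b). ∎

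The next result is an instance of Totaro's Mordell–Weil method [12], and we claim no novelty for it. We include the proof for the configuration we need.

**Theorem 2.5.** *The Nagata ring of the eight forms $\chi_i^\pm=\xi_i\pm\xi_{i+1}$ $(i\in\mathbb Z/4)$ on $\mathbb C^4$ is not finitely generated.*

*Proof.* A basis of the invariant linear forms is
$$u_i=w_i^++w_i^--w_{i-1}^++w_{i-1}^- .$$
In these coordinates the eight points of $\mathbb P^3$ are $e_i\mp e_{i+1}$. In the coordinates
$$(v_0:v_1:v_2:v_3)=(u_1+u_3:u_1-u_3:u_2+u_4:u_2-u_4)$$
they are $(1:\pm1:\pm1:\pm1)$. These are the base points of the net of quadrics spanned by the $v_i^2-v_j^2$.

On the blow-up $Y$, the net defines a genus one fibration $\pi:Y\to\mathbb P^2$, and the exceptional divisors are sections. The fibres are the curves
$$\Gamma_\Lambda=\{v:(v_0^2:v_1^2:v_2^2:v_3^2)\in\Lambda\},$$
where $\Lambda$ is a line through $p=(1:1:1:1)$.

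Let $\sigma$ change the sign of $v_0$. On a smooth fibre it is an involution with a fixed point, so it is $-1$ for a suitable group law. Choose a non-torsion point $q$ on that fibre with no zero coordinate. The class $q-\sigma q$ is then non-torsion. The scaling $v_i\mapsto v_i/q_i$ commutes with $\sigma$, takes $q$ to $p$, and takes the fibre to another smooth fibre. So $p-\sigma p$ is non-torsion on one smooth fibre, and hence on the generic fibre $\Gamma$.

Choose a homomorphism $\psi:\operatorname{Pic}\Gamma\to\mathbb Q$ with $\psi(p-\sigma p)=1$, and let $\varphi$ be the degree on $\operatorname{Pic}\Gamma$. Regard both as functions on $\operatorname{Pic}Y$ by restriction. Take $\bar f=f$ in Lemma 2.4. An effective class of degree zero on $\Gamma$ is trivial, which gives (a).

By Riemann–Roch, $(s+1)p-s\,\sigma p$ is linearly equivalent to an effective divisor on $\Gamma$. So $(s+1)E_p-sE_{\sigma p}$ is linearly equivalent to a divisor on $Y$ whose negative part does not dominate $\mathbb P^2$. Adding the pullback of a suitable plane curve makes it effective. The resulting class has $\varphi=1$ and $\psi=s+\psi(p)$, which gives (b). ∎

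## 3. The invariants of (1.2) and (1.3), with applications

We first treat the roots of the general linear group. The obstruction again comes from a non-torsion divisor class on a curve, an idea that goes back to Zariski [14]. The work lies in finding the curve.

**Theorem 3.1.** *The Nagata ring $\mathcal N$ of the eighteen forms $\xi_h-\zeta_j$ $(1\le h\le3,\ 1\le j\le6)$ on $\mathbb C^9$ is not finitely generated.*

*Proof.* Parts 1–3 construct a curve from the indices $j\le5$. Parts 4 and 5 use the index $j=6$ to verify the hypotheses of Lemma 2.4.

**Part 1. The curve.** Read $h$ modulo 3 and put $\alpha_{hj}=w_{h+1,j}-w_{h+2,j}$, so that
$$\alpha_{1j}+\alpha_{2j}+\alpha_{3j}=0. \tag{3.1}$$
The differences $\alpha_{hj}-\alpha_{hi}$ span the invariant linear forms in $w$.

Let $M_h$ be the Möbius transformation over $\mathbb C(w)$ that sends $\alpha_{h1},\alpha_{h2},\alpha_{h3}$ to $1,2,3$. Put $a_{hj}=M_h(\alpha_{hj})$ and $z_h=M_h(\infty)$. Writing $M_h^{-1}(t)=\text{const}+c_h/(t-z_h)$, we get
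$$\alpha_{hj}-\alpha_{hi}=\frac{c_h}{a_{hj}-z_h}-\frac{c_h}{a_{hi}-z_h}=\frac{c_h(a_{hi}-a_{hj})}{(a_{hi}-z_h)(a_{hj}-z_h)}. \tag{3.2}$$
The $a_{hj}$ and $z_h$ are invariant rational functions of degree 0 in $w$, and the $c_h$ are invariant of degree 1. We dehomogenize by dividing a function of degree $d$ by $c_1^d$. Thus $c_1=1$ from now on.

Let $L$ be the field of invariant rational functions of degree 0 in the $w_{hj}$ with $j\le5$. It has transcendence degree 7 over $\mathbb C$, and by (3.1) and (3.2),
$$L=\mathbb C(a_{14},a_{15},a_{24},a_{25},z_1,z_2,c_2).$$
Allowing $j=6$ adjoins two independent variables, $a=a_{16}$ and $b=a_{26}$.

We claim that the six elements $a_{h4},a_{h5}$ are algebraically independent. Fix general values for those with $h=1,2$. For each of these two $h$, the vector $(\alpha_{hj})_{j\le5}$, taken modulo $(1,\dots,1)$, ranges over a dense subset of the cone over a non-planar curve in $\mathbb P^3$.

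General tangent lines of the two curves are skew. Otherwise, projection of the second curve from a tangent line of the first would have zero differential, and the second curve would be planar. So the sum of the two cones is dense in $\mathbb C^4$. By (3.1), the pair $(a_{34},a_{35})$ can then take general values, which proves the claim.

Let $K_0$ be the field generated by these six elements, and let $K$ be its algebraic closure in $L$. Then $K$ is finite over $K_0$, and $L$ is the function field of a smooth projective geometrically integral curve $\Gamma$ over $K$. Let $\Omega$ be an algebraic closure of a second copy of $L$, and let $p\in\Gamma(\Omega)$ be the resulting generic point. Divisors below are taken on $\Gamma_\Omega$.

**Part 2. Zeros and poles.** In this part $i,j\le5$. Fix $q\in\Gamma(\Omega)$ and put
$$\rho_h=\operatorname{ord}_qc_h+2\max(0,-\operatorname{ord}_qz_h).$$
Call $j$ *exceptional for $h$* if $z_h(q)=a_{hj}$. Each $h$ has at most one exceptional index. If $i\neq j$ and $i$ is not exceptional for $h$, then (3.2) gives
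$$\operatorname{ord}_q(\alpha_{hj}-\alpha_{hi})=\rho_h-\max\big(0,\operatorname{ord}_q(z_h-a_{hj})\big). \tag{3.3}$$

We show that $\rho_1=\rho_2=\rho_3$. At least two indices are exceptional for no $h$. By (3.1), the least of the $\rho_h$ therefore occurs at least twice. Suppose, say, that $\rho_1=\rho_2<\rho_3$, and take four indices that are not exceptional for $3$. For distinct $i,j$ among them, (3.1) and (3.3) show that
$$\frac{\alpha_{2j}-\alpha_{2i}}{\alpha_{1j}-\alpha_{1i}}$$
has value $-1$ at $q$. So the cross-ratios of $(a_{1j})$ and $(a_{2j})$ on these indices agree at $q$. They are constants, so they are equal. This contradicts Part 1.

By (3.1) and (3.3), an index $j$ that is exceptional for one $h$ is now exceptional for a second. It cannot be exceptional for all three. If it were, all $c_h$ would be units at $q$. Evaluating (3.1) and (3.2) at $q$ would make the three vectors
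$$\big(1/(a_{hi}-a_{hj})\big)_{i\ne j}\in\Omega^4\qquad(h=1,2,3)$$
linearly dependent modulo $(1,1,1,1)$. But such a vector, up to affine transformations of its entries, is a birational coordinate for five points on a line up to Möbius transformations. By Part 1, the three vectors define independent generic points of a projective plane, and these are not collinear.

When $j$ is exceptional for exactly two values of $h$, the two functions $z_h-a_{hj}$ vanish to the same order at $q$, again by (3.1) and (3.3).

Let $Z_{hj}$ be the divisor of zeros of $z_h-a_{hj}$, and let $Z_{h\infty}$ be the divisor of poles of $z_h$. We have proved that
$$D=\operatorname{div}c_h+2Z_{h\infty}$$
is independent of $h$, and that
$$Z_{hj}=P_{h+1,j}+P_{h+2,j} \tag{3.4}$$
for fifteen effective divisors $P_{hj}$ with pairwise disjoint supports.

In particular, the three functions $z_h$ have the same degree $\ell$. It is positive, since otherwise $z_1,z_2,c_2$ would all be constant. Thus
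$$\deg D=2\ell,\qquad\deg P_{hj}=\ell/2>0 .$$

**Part 3. Three properties of the curve.** Put $\theta_h=dz_h/c_h$, with differentials taken over $K$. We prove that
$$\theta_1+\theta_2\ne0,\qquad g(\Gamma)\ge2,\qquad L=K_0(z_1,z_2). \tag{3.5}$$

Cyclic permutation of $h$ induces an automorphism of $L$ that preserves $K$ and permutes the $\theta_h$ up to a common factor. So $\theta_1+\theta_2=0$ would imply $\theta_2+\theta_3=\theta_3+\theta_1=0$. Then all $\theta_h$ would vanish, contradicting $\ell>0$.

For the genus, note first that $\operatorname{div}\theta_h\ge-D$. Let $q$ have multiplicity $r>0$ in $P_{3j}$. Then $c_1,c_2$ are units at $q$, and $q$ is outside the support of $D$. The functions $u_h=(a_{hj}-z_h)/c_h$ for $h=1,2$ vanish to order $r$ at $q$.

By (3.1)–(3.3), $1/u_1+1/u_2$ is regular at $q$. So $u_1+u_2$ vanishes to order at least $2r$. Since $du_h=-\theta_h-u_h\,dc_h/c_h$, the form $\theta_1+\theta_2$ vanishes to order at least $r$. Hence
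$$\operatorname{div}(\theta_1+\theta_2)\ge\sum_{j\le5}P_{3j}-D,\qquad\text{so}\qquad 2g(\Gamma)-2\ge\frac{5\ell}2-2\ell>0 .$$

For the last assertion, fix $j\le5$ and let $i_1,\dots,i_4$ be the other indices. Put
$$Q_j(t)=(t_{i_1}-t_{i_2})(t_{i_3}-t_{i_4})-\kappa_j(t_{i_1}-t_{i_3})(t_{i_2}-t_{i_4}).$$
Write $a_h=(a_{hi})_{i\le5}$, and choose $\kappa_j\in K_0$ so that $Q_j(a_3)=0$. By Part 1, $Q_j(a_1)$ and $Q_j(a_2)$ are nonzero. For $v_h=(1/(a_{hi}-z_h))_{i\le5}$ we have
$$Q_j(v_h)=Q_j(a_h)\Big/\prod_{i\ne j}(a_{hi}-z_h).$$
By (3.1) and (3.2), $Q_j(v_1+c_2v_2)=0$. This is a quadratic equation for $c_2$ over $K_0(z_1,z_2)$.

Suppose $c_2\notin K_0(z_1,z_2)$. Then its norm equals $Q_j(v_1)/Q_j(v_2)$ for every $j$. So the five functions $(a_{1j}-z_1)/(a_{2j}-z_2)$ agree up to constant factors. By (3.4), the divisor $P_{2j}-P_{1j}$ is then independent of $j$. This is impossible, because the $P_{hj}$ are nonzero and disjoint. Thus (3.5) holds.

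**Part 4. Condition (a).** Let $f=x^\mu F\in\mathcal N$ have degree $(\mu,d)$. After dehomogenization, (3.1) and (3.2) give
$$F\in L\big[(a-z_1)^{-1},(b-z_2)^{-1}\big].$$
Substitute the constants $a=z_1(p)$ and $b=z_2(p)$. The result is a rational function $\bar f$ on $\Gamma_\Omega$, and $f\mapsto\bar f$ extends to a ring homomorphism.

For $h=1,2$, let $Z_{h6}$ be the divisor of zeros of $z_h-z_h(p)$. Both contain $p$. Define effective $\mathbb Q$-divisors
$$P_{16}=Z_{26}-\tfrac12p,\qquad P_{26}=Z_{16}-\tfrac12p,\qquad P_{36}=\tfrac12p .$$
Then (3.4) also holds for $(h,j)=(1,6)$ and $(2,6)$. Moreover, $P_{16}+P_{26}$ is at least each of $Z_{16}$ and $Z_{26}$.

Given $q\in\Gamma(\Omega)$, choose $i\le5$ that is exceptional for no $h$. After the substitution, (3.1)–(3.3) give
$$\operatorname{ord}_q(\alpha_{hj}-\alpha_{hi})\ge\operatorname{ord}_q(D-P_{h+1,j}-P_{h+2,j}) \tag{3.6}$$
for all $h$ and all $j\le6$. Here $\operatorname{ord}_q$ of a divisor means its coefficient at $q$.

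The invariants of the additive group acting on three vectors $(x_h,y_h)$ by $y_h\mapsto y_h+tx_h$ are generated by the $x_h$ and the three determinants. This is the first fundamental theorem for $SL_2$ [13], applied with one additional fixed vector. Using it for each $j$, we write $F$ as a linear combination of monomials $\prod\alpha_{hj}^{\gamma_{hj}}$ of degree $d$ with
$$\gamma_{h+1,j}+\gamma_{h+2,j}\le\mu_{hj}.$$
By invariance under the $\xi_h$, replacing every $\alpha_{hj}$ by $\alpha_{hj}-\alpha_{hi}$ does not change $F$. So if $\bar f\ne0$, then (3.6) gives
$$\operatorname{div}\bar f+D_f\ge0,\qquad\text{where}\quad D_f=\sum_{h,j}\mu_{hj}P_{hj}-dD .$$

Define
$$\varphi(f)=\deg D_f,\qquad\psi(f)=\mu_{16}+\mu_{26}-\mu_{36}.$$
If $\bar f\neq0$, then $\varphi(f)\ge0$. If moreover $\varphi(f)=0$, then $D_f=-\operatorname{div}\bar f$. Since $Z_{h6}\sim Z_{h\infty}$, the divisor $\psi(f)\,p$ is then linearly equivalent to a divisor defined over the algebraic closure of $K$.

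For $k\ne0$, the morphism $\Gamma\to\operatorname{Pic}^k\Gamma$, $q\mapsto kq$, is finite because $g(\Gamma)>0$. The point $p$ is not algebraic over $K$, so we must have $\psi(f)=0$. This proves (a).

**Part 5. Condition (b).** Regard $a,b$ as variables again. Let $\nu$ be the order of vanishing along $x_{36}=0$. It is trivial on $L$, and $\nu(w_{36})=-1$. Put
$$u_1=a-z_1,\qquad u_2=(b-z_2)/c_2,\qquad u=u_1+u_2 .$$
By (3.2), $\nu(u_1)=\nu(u_2)=1$. Since $\alpha_{16}+\alpha_{26}$ does not involve $w_{36}$, we have $\nu(1/u_1+1/u_2)\ge0$. Hence $\nu(u)\ge2$.

Let $\Phi\in K[a,b]$ be the irreducible polynomial with $\Phi(z_1,z_2)=0$. By (3.5), it has degree $\ell$ in each variable. The kernel of the substitution of Part 4 on $L[a,b]$ is $(\Phi)$, because $L[a,b]/(\Phi)$ embeds in $L\otimes_K\Omega$. Consider the local rings
$$\mathcal O=K[a,b]_{(\Phi)}\ \subset\ \mathcal R=L[a,b]_{(a-z_1,\,b-z_2)} .$$
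They have the same residue field $L$, by (3.5). The valuation $\nu$ is nonnegative on $\mathcal R$, and $\nu(\Phi)\ge1$.

The linear part of $\Phi$ at $(z_1,z_2)$ is nonzero and vanishes on the direction $(dz_1,dz_2)$. On that direction $u$ takes the value $\theta_1+\theta_2\ne0$. So $\Phi$ and $u$ generate the maximal ideal of $\mathcal R$. It follows that $\mathcal R/(u^r,\Phi^{2r})$ is generated as an $\mathcal O$-module by the $r$ elements $1,u,\dots,u^{r-1}$.

For $s\ge\ell$, let $W_s\subset L$ be the $K$-span of the $z_1^iz_2^j$ with $0\le i,j\le s$. Put
$$r=\dim_KW_s-1=(s+1)^2-(s+1-\ell)^2-1=2\ell s-(\ell-1)^2 .$$
Since $\mathcal O$ is a discrete valuation ring, the image of
$$W_s\otimes_K\mathcal O\longrightarrow\mathcal R/(u^r,\Phi^{2r})$$
is generated by at most $r$ elements. The source is free of rank $r+1$, so the kernel contains an element not divisible by $\Phi$. Clearing denominators, we obtain $R_s\in W_s\otimes_KK[a,b]$ with
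$$\Phi\nmid R_s,\qquad\nu(R_s)\ge2r. \tag{3.7}$$

Express a basis of $K$ over $K_0$ as rational functions of $z_1,z_2$ over $K_0$, with a common denominator. Multiplication by an element of $L^\times$ preserves (3.7). We may therefore assume that $R_s$ is a complex polynomial in the $a_{h4},a_{h5}$ and in $a,b,z_1,z_2$. Its degree in each of $z_1,z_2$ is at most $s+s_0$, where $s_0$ does not depend on $s$.

It remains to homogenize. The elements
$$\sigma_{hj}=x_{h+1,j}x_{h+2,j},\qquad[ij]_h=\sigma_{hi}\sigma_{hj}(\alpha_{hi}-\alpha_{hj})$$
lie in $\mathcal N$, where the $\alpha_{hj}$ are now the original linear forms. For $(h,j)\ne(3,6)$, formula (3.4) gives $\varphi(\sigma_{hj})=\ell$, and $\psi(\sigma_{hj})=0$. Since $\deg D=2\ell$, the brackets formed from these pairs have $\varphi=\psi=0$.

The functions $a_{hj}$ $(j\ge4)$ and $z_h$ are Möbius transforms, with rational coefficients, of
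$$\frac{[j1]_h[23]_h}{[j3]_h[21]_h}\qquad\text{and}\qquad\frac{\sigma_{h1}[23]_h}{\sigma_{h3}[21]_h}$$
respectively. So each variable of $R_s$ is a quotient of two elements of $\mathcal N$ of equal degree. The denominator has $(\varphi,\psi)=(\ell,0)$ for $z_1$ and $z_2$, and $(0,0)$ for the other variables. Each denominator involves at most one of $a,b$. Since each $z_h(p)$ is transcendental over $L$, no denominator is killed by $f\mapsto\bar f$.

Clearing these denominators in $R_s$ gives a homogeneous $f'_s\in\mathcal N$ with
$$\bar f'_s\ne0,\qquad\varphi(f'_s)=2\ell(s+s_0),\qquad\psi(f'_s)=0 .$$
By (3.7), $x_{36}^{2r}$ divides $f'_s$. The quotient $f_s=f_s'/x_{36}^{2r}$ lies in $\mathcal N$, and $\bar f_s=\bar f_s'\neq0$. Since $\varphi(x_{36})=\frac12$ and $\psi(x_{36})=-1$,
$$\varphi(f_s)=2\ell s_0+(\ell-1)^2,\qquad\psi(f_s)=2r\longrightarrow\infty .$$
This proves (b), and Lemma 2.4 completes the proof. ∎

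We can now prove the main result.

**Theorem 3.2.** *The algebra of invariants is not finitely generated in each of the following cases:*

1. *the system (1.2) over $\mathbb{DQ}$ with $X$ unitary, for $n\ge4$ and $m\ge1$;*
2. *the system (1.3) over $\mathbb{DQ}$ with $X,Z$ unitary, for $n\ge4$ and $m\ge2$;*
3. *the system (1.2) over $\mathbb{DQ}$ with $X$ invertible, for $n\ge5$ and $m\ge2$;*
4. *the system (1.2) over $\mathbb D$ or $\mathbb C[\epsilon]$ with $X$ invertible, for $n\ge9$ and $m\ge2$.*

*Proof.* In case (1), the representation is $\mathfrak{sp}_{2n}\oplus V$ with $V\supset\Lambda^2\mathbb C^{2n}$. The weights of $V$ include all $\pm\xi_i\pm\xi_j$ with $1\le i<j\le4$. Apply Lemma 2.3 and Theorem 2.5.

In case (2), the substitution $(A_1,\dots,A_m)=(I,A,0,\dots,0)$ maps invariants of (1.3) to invariants of one matrix $A$ under unitary similarity. This map is surjective: if $f$ is an invariant of the latter kind, then $f(A_1^*A_2)$ is an invariant of (1.3) that maps to $f$. So (2) follows from (1).

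In cases (3) and (4), the representation is $\mathfrak{gl}_N\oplus V$ with $N\ge9$ and $V\supset\mathfrak{gl}_N$. Call the first nine diagonal coordinates $\xi_1,\xi_2,\xi_3,\zeta_1,\dots,\zeta_6$. The weights of $V$ include all $\pm(\xi_h-\zeta_j)$. Apply Lemma 2.3 and Theorem 3.1. ∎

Our first application shows that, for most simple Lie algebras, Takiff's theorem does not extend to a second copy of the adjoint representation.

**Corollary 3.3.** *Let $G$ be a connected simple complex group of rank at least 4, not of type $A_4$, $A_5$, $A_6$ or $A_7$, and let $m\ge1$. Then $\mathbb C[\mathfrak g[\epsilon]^m]^{G[\epsilon]}$ is finitely generated if and only if $m=1$.*

*Proof.* For $m=1$ the algebra is a polynomial ring in $2\operatorname{rank}G$ variables [11]. Let $m\ge2$. Outside type $A$, the roots include all $\pm\xi_i\pm\xi_j$ $(i<j)$ for four independent forms $\xi_1,\dots,\xi_4$. In type $A$ of rank at least 8, they include the forms of Theorem 3.1 and their negatives. Apply Lemma 2.3 with Theorem 2.5 or Theorem 3.1. ∎

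**Corollary 3.4.** *Let $n\ge4$ and $m\ge1$. The polynomial invariants of $m$-tuples of $\eta$-Hermitian matrices in $\mathbb{DQ}^{n\times n}$ under $A_i\mapsto XA_iX^{\eta*}$, with $X$ unitary, are finitely generated if and only if $m=1$.*

*Proof.* A matrix $A$ is $\eta$-Hermitian exactly when $A\eta$ is skew-Hermitian, and $(XAX^{\eta*})\eta=X(A\eta)X^*$. After complexification this is Corollary 3.3 for $Sp_{2n}$. ∎

**Corollary 3.5.** *Take three distinct points of $\mathbb P^1$ and six points of $\mathbb P^4$ in linearly general position. The blow-up of $\mathbb P^9$ at their eighteen Segre products is not a Mori dream space.*

*Proof.* In Theorem 3.1,
$$\mathbb C^E/\chi(\mathfrak t)=\big(\mathbb C^3/\mathbb C(1,1,1)\big)\otimes\big(\mathbb C^6/\mathbb C(1,\dots,1)\big),$$
and the basis vectors give the stated points up to projective equivalence. So the total coordinate ring of the blow-up is $\mathcal N$, which is not finitely generated. ∎

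**Remark 3.6.** In each case of Theorem 3.2, there are invariants of arbitrarily large degree that are not polynomials in invariants of smaller degree. This is a statement about generation. As for every ring of invariants, some finite subset distinguishes the same pairs of points as the whole ring [4, Theorem 2.3.15]. Equality of all invariants is in general only a necessary condition for solvability.

## 4. Numerical example

**Example 4.1.** For real $t$, let
$$A(t)=\begin{bmatrix}\mathbf i&1+\mathbf j&0&0\\1-\mathbf j&2\mathbf i&t\epsilon&0\\0&t\epsilon&3\mathbf i&1+\mathbf j\\0&0&1-\mathbf j&4\mathbf i\end{bmatrix},$$
and consider $A(1)X=XA(2)$ with $X$ unitary.

With respect to $2\times2$ blocks, the standard part of $A(t)$ is block diagonal and the dual part is off-diagonal. Hence the trace of every word in $A(t)$ and $A(t)^*$ is independent of $t$, in both its standard and dual parts. All trace conditions are therefore satisfied.

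The skew-Hermitian part of $A(t)$ is the regular element $\tau=\operatorname{diag}(\mathbf i,2\mathbf i,3\mathbf i,4\mathbf i)$. For any matrix with this skew-Hermitian part, write the $(i,i+1)$ entry of the Hermitian part as
$$(x_i^-+y_i^-\epsilon)+(x_i^++y_i^+\epsilon)\,\mathbf j,\qquad x_i^\pm,y_i^\pm\in\mathbb C .$$
These coordinates have the weights $\xi_i\pm\xi_{i+1}$ of Theorem 2.5. The polynomial
$$\Theta=x_1^+x_1^-x_2^-x_3^+x_3^-\,\big(2w_2^--w_1^++w_1^-+w_3^++w_3^-\big)$$
lies in the Nagata ring, because
$$2(\xi_2-\xi_3)-(\xi_1+\xi_2)+(\xi_1-\xi_2)+(\xi_3+\xi_4)+(\xi_3-\xi_4)=0 .$$
Thus $|\Theta|^2$ is $T[\epsilon]$-invariant. By Lemma 2.3(1), it is the restriction of a polynomial invariant of $4\times4$ dual quaternion matrices.

At $A(t)$ we have $x_1^\pm=x_3^\pm=1$, $x_2^-=0$ and $y_2^-=t$, so $\Theta=2t$. The invariant takes the value $4$ at $A(1)$ and $16$ at $A(2)$. Hence the equation has no unitary solution.

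## 5. Conclusion

With unitary unknowns, the invariants of the system (1.1) and of the scalar hand-eye equations are finitely generated. We have shown that this fails for the matrix hand-eye equations over dual quaternions in the ranges of Theorem 3.2. It also fails for the similarity of two or more dual number matrices of size at least nine.

We have not determined the least size at which it fails. For an arbitrary number of matrices, the following cases remain open:

- $n=2,3$ over $\mathbb{DQ}$ with unitary unknowns;
- $n=2,3,4$ for (1.2) over $\mathbb{DQ}$ with $X$ invertible;
- $3\le n\le8$ for (1.2) over the dual numbers.

Our proofs use $\epsilon^2=0$, as in Clifford's original algebra [1]. They do not decide the corresponding question over $\mathbb H[\epsilon]/(\epsilon^s)$ for $s\ge3$.
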